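\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\grad}{\nabla}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Exp}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Analysis of Parameter-free Stochastic Optimization\\ of Variationally Coherent Functions}
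\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Orabona and P\'al gave a parameter-free stochastic gradient method that converges almost surely on variationally coherent functions. On convex functions, both its average iterate and its last iterate have expected error $\widetilde{O}((1+\norm{\bx^*-\bx_0})T^{-1/2+\epsilon})$. We give a short proof of all three guarantees, for the same algorithm and under the same assumptions, with smaller constants. The iterate of the method is a scalar times a vector from a fixed ball. We write the \emph{comparator} in the same form. This gives an explicit distance for which the method obeys the one-step inequality of plain gradient descent, and the three guarantees follow from that inequality. The regularizer is never computed or differentiated.
\end{abstract}

\section{Introduction}

We want to minimize a differentiable function $F:\R^d\to\R$ from bounded, unbiased estimates of its gradient. The function is either convex or \emph{variationally coherent}. The latter means that, at every point other than the minimizer $\bx^*$, a short step along the negative gradient reduces the distance to $\bx^*$.

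Stochastic Gradient Descent (SGD) handles both classes, but its error bound for convex functions is quadratic in the initial distance $\norm{\bx^*-\bx_0}$. Parameter-free algorithms make this dependence nearly linear without knowing the distance. \citet{OrabonaP21} constructed one that also converges almost surely on variationally coherent functions. It is a version of Follow The Regularized Leader (FTRL) with rescaled gradients.

Their regularizer changes over time and is not strongly convex, and most of their proof is spent on controlling it. They express it through the Lambert function and estimate its first two derivatives. From these estimates they bound its Hessian, and then its Bregman divergence from both sides. One three-case analysis controls a single step of the algorithm, and another controls the growth of the regularizer over time.

In this paper we prove their three main theorems without these computations. The iterate has the form $\bx_t=\bx_0+W_t\bbeta_t$ with $W_t>0$ and $\norm{\bbeta_t}\le\frac12$. We write a comparator as $\bu=\bx_0+w\bb$ and define an explicit distance $\Delta_t(w,\bb)$ between the pairs $(W_t,\bbeta_t)$ and $(w,\bb)$. For a stochastic gradient $\bg_t$ and a learning rate $\eta_t$, it satisfies
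\[
\Delta_{t+1}(w,\bb)\le\Delta_t(w,\bb)-\eta_t\ip{\bg_t}{\bx_t-\bu}+w\,\eta_t^2\norm{\bg_t}^2 .
\]
Apart from the coefficient of the last term, this is the recursion that $\frac12\norm{\bx_t-\bu}^2$ obeys under SGD. The usual arguments for SGD then finish the proofs, and we give them in full. Beyond elementary facts, we use only that a non-negative supermartingale has a finite limit almost surely.

Section~\ref{section:related-work} credits earlier work. Sections~\ref{section:setup} and~\ref{section:main-results} state the problem and the theorems. Section~\ref{section:betting} factors the iterate, and Section~\ref{section:distance} proves the inequality above. The theorems are proved in Section~\ref{section:proofs}, and Section~\ref{section:discussion} discusses the scope of the argument.

\section{Related Work}
\label{section:related-work}

The algorithm and the theorems, apart from the improved constants, are due to \citet{OrabonaP21}. We know of no proof other than theirs. The factorization of the iterate and the statement of our Lemma~\ref{lemma:potential} also appear in their paper. They prove that lemma by cases, but remark that $\bbeta_t$ can be viewed as an FTRL iterate for strongly convex losses. Our proof of the lemma follows this hint, using the standard computation for such iterates \citep[see][]{Orabona19}. Our contribution is the distance to a factored comparator, which replaces their study of the regularizer.

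Writing a prediction as a wealth times a betting fraction is the coin-betting approach of \citet{OrabonaP16}. \citet{CutkoskyO18} and \citet{CutkoskyS19} learn the fraction with a second online algorithm. The quadratic exponent in the potential comes from \citet{KoolenVE15}, and the bound $\ln(1-z)\ge-z-z^2$ is used in the same way by \citet{CesaBianchiMS07}. The recent conic lifting of \citet{GrandClementKO26} also gives the comparator a free scalar coordinate. There it yields regret bounds for a family of algorithms that includes Krichevsky--Trofimov betting.

Variational coherence was introduced by \citet{ZhouMBBG17,ZhouMBBG20}, and a similar condition appears in \citet{Bottou98}. \citet{ZhouMBBG20} analyze dual averaging by showing that an energy, the Fenchel coupling, converges and vanishes along a subsequence. We follow this plan, and our Lemmas~\ref{lemma:distance} and~\ref{lemma:one-step} correspond to their two basic inequalities for the coupling. Their inequalities assume a fixed, strongly convex regularizer, so they do not apply here. Our supermartingale is built in the manner of \citet{RobbinsS71}.

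For the last iterate we compare averages over suffixes, as \citet{OrabonaP21} do. This technique is due to \citet{Zhang04} and \citet{ShamirZ13}. The version weighted by learning rates appears in \citet{LinRZ16} and \citet{Orabona20}.

\section{Problem Setup and Notation}
\label{section:setup}

\paragraph{Problem Setup}
At time $t=1,2,\dots$ the algorithm queries a point $\bx_t$ and observes a random vector $\bg_t$. Let $\cF_t=\sigma(\bx_1,\dots,\bx_t,\bg_1,\dots,\bg_{t-1})$. Throughout the paper we assume that, for a known $G>0$,
\begin{equation}
\label{equation:oracle}
\Exp[\bg_t\mid\cF_t]=\grad F(\bx_t)\qquad\text{and}\qquad\norm{\bg_t}\le G\qquad\text{almost surely.}
\end{equation}

\begin{definition}[Variational coherence]
A continuously differentiable function $F:\R^d\to\R$ with a unique minimizer $\bx^*$ is \emph{variationally coherent} if $\ip{\grad F(\bx)}{\bx-\bx^*}>0$ for every $\bx\ne\bx^*$.
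\end{definition}

\paragraph{Notation}
The norm is Euclidean, and $\cB=\{\bb\in\R^d:\norm{\bb}\le\frac12\}$. We write $D=\norm{\bx^*-\bx_0}$ and set $0\ln0=0$.

\section{Main Results}
\label{section:main-results}

\begin{algorithm}[H]
\caption{\textsc{The method of \citet{OrabonaP21}}}
\label{algorithm:main}
\begin{algorithmic}[1]
\REQUIRE $\bx_0\in\R^d$ and learning rates $\eta_1,\eta_2,\dots$
\STATE $S_0=2$, \ $Q_0=0$, \ $\btheta_0=\boldsymbol{0}$
\FOR{$t=1,2,\dots$}
\STATE Query the point
\[
\bx_t=\bx_0+\begin{cases}
\dfrac{\btheta_{t-1}}{2S_{t-1}^2}\exp\left(\dfrac{\norm{\btheta_{t-1}}^2}{4S_{t-1}^2}-Q_{t-1}\right)&\text{if $\norm{\btheta_{t-1}}\le S_{t-1}^2$,}\\[0.5cm]
\dfrac{\btheta_{t-1}}{2\norm{\btheta_{t-1}}}\exp\left(\dfrac{\norm{\btheta_{t-1}}}{2}-\dfrac{S_{t-1}^2}{4}-Q_{t-1}\right)&\text{otherwise}
\end{cases}
\]
\STATE Observe $\bg_t$ and set $\bell_t=\eta_t\bg_t$
\STATE $S_t^2=S_{t-1}^2+\norm{\bell_t}^2$, \ $Q_t=Q_{t-1}+\norm{\bell_t}^2/S_t^2$, \ $\btheta_t=\btheta_{t-1}-\bell_t$
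\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algorithm:main} is the method that Orabona and P\'al analyze. Their pseudocode has two misprints: $\norm{\btheta_{t-1}}$ replaces the vector $\btheta_{t-1}$ in the first case, and $S_t$ replaces $S_t^2$ in the update of $Q_t$. Our proofs cover either denominator, because $S_t\ge2$ and all we use about that update is
\begin{equation}
\label{equation:Q}
\frac{\norm{\bell_t}^2}{S_t^2}\le Q_t-Q_{t-1}\le\frac{\norm{\bell_t}^2}{2}.
\end{equation}
The theorems below are numbered as in their paper.

\begin{theorem}[Almost sure convergence]
\label{theorem:coherent}
Let $F$ be variationally coherent with minimizer $\bx^*$. Suppose that each $\eta_t$ is $\cF_t$-measurable and that, for some constant $\gamma$, almost surely
\begin{equation}
\label{equation:rates}
0\le\eta_t\le\frac1G\ \text{ for all $t$},\qquad\sum_{t=1}^\infty\eta_t^2\norm{\bg_t}^2\le\gamma,\qquad\sum_{t=1}^\infty\eta_t=\infty .
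\end{equation}
Then the iterates of Algorithm~\ref{algorithm:main} converge to $\bx^*$ almost surely.
\end{theorem}

For $\alpha\in(\frac12,1)$, the learning rates $\eta_t=1/(Gt^\alpha)$ satisfy \eqref{equation:rates} with $\gamma=1+\frac{1}{2\alpha-1}$, since this number bounds $\sum_{t\ge1}t^{-2\alpha}$. We state the convergence rates in terms of
\begin{equation}
\label{equation:M}
M=1+2D\bigl(\ln(1+2D)+\gamma+1\bigr).
\end{equation}

\begin{theorem}[Average iterate]
\label{theorem:average}
Let $F$ be convex and differentiable, and let $\bx^*$ be any minimizer of $F$. Let $\alpha\in(\frac12,1)$, $\eta_t=1/(Gt^\alpha)$ and $\gamma=1+\frac1{2\alpha-1}$. Then, for every $T\ge1$, the average $\overline{\bx}_T=\frac1T\sum_{t=1}^T\bx_t$ of the iterates of Algorithm~\ref{algorithm:main} satisfies
\[
\Exp[F(\overline{\bx}_T)]-F(\bx^*)\le\frac{GM}{T^{1-\alpha}} .
\]
\end{theorem}

\begin{theorem}[Last iterate]
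\label{theorem:last}
Under the assumptions of Theorem~\ref{theorem:average}, for every $T\ge1$,
\[
\Exp[F(\bx_T)]-F(\bx^*)\le\frac{(1+4\gamma)\,GM}{T^{1-\alpha}} .
\]
\end{theorem}

These bounds imply the original ones. Put $S=\sqrt{4+\gamma}$ and $R=SD[2\ln(1+2D)+9S]$. In \citet{OrabonaP21}, the two factors that multiply $G/T^{1-\alpha}$ are
\[
1+R\qquad\text{and}\qquad\left(2+\frac1{e(2\alpha-1)}\right)\left(e^S+3D+6(S+2)(2+R)\right).
\]
Since $S\ge2$, we have $M\le1+R$ and $6(S+2)\ge24$. Also, $1+4\gamma=5+\frac4{2\alpha-1}\le24\bigl(2+\frac1{e(2\alpha-1)}\bigr)$. So our factors are no larger than theirs, and the exponential term is not needed.\footnote{The proof of their Lemma~11 bounds $\exp(S_T^2/4-Q_T)$ by $\exp(S/4)$, whereas the facts it invokes, $S_T\le S$ and $Q_T\ge0$, give $\exp(S^2/4)$. Theorem~\ref{theorem:last} shows that their last-iterate theorem nevertheless holds as printed.}

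\section{Betting with Rescaled Gradients}
\label{section:betting}

From now on we translate coordinates so that $\bx_0=\boldsymbol{0}$. By \eqref{equation:oracle} and \eqref{equation:rates}, we may assume that $\norm{\bell_t}\le1$ for all $t$. Define a concave quadratic $h_t$, a \emph{betting fraction} $\bbeta_t$ and a \emph{potential} $W_t$ by
\[
h_t(\bb)=\ip{\btheta_{t-1}}{\bb}-S_{t-1}^2\norm{\bb}^2-Q_{t-1},\qquad
\bbeta_t=\operatorname*{argmax}_{\bb\in\cB}h_t(\bb),\qquad
W_t=e^{h_t(\bbeta_t)} .
\]
The point $\bbeta_t$ is the projection of $\btheta_{t-1}/(2S_{t-1}^2)$ onto $\cB$. Hence both cases of Algorithm~\ref{algorithm:main} say that
\[
\bx_t=W_t\bbeta_t .
\]
For every $\bb\in\cB$ we have
\begin{align}
h_{t+1}(\bb)&=h_t(\bb)-\ip{\bell_t}{\bb}-\norm{\bell_t}^2\norm{\bb}^2-(Q_t-Q_{t-1}),\label{equation:update}\\
h_t(\bb)&\le\ln W_t-S_{t-1}^2\norm{\bb-\bbeta_t}^2 .\label{equation:concavity}
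\end{align}
The first line restates the update. The second follows by expanding $h_t$ around $\bbeta_t$, since $\ip{\grad h_t(\bbeta_t)}{\bb-\bbeta_t}\le0$ by optimality.

\begin{lemma}[Potential inequality]
\label{lemma:potential}
For every $t\ge1$, $W_{t+1}\le W_t-\ip{\bell_t}{\bx_t}$.
\end{lemma}
\begin{proof}
Let $\bdelta=\bbeta_{t+1}-\bbeta_t$ and $z=\ip{\bell_t}{\bbeta_t}\in[-\frac12,\frac12]$. Apply \eqref{equation:update} and \eqref{equation:concavity} at $\bb=\bbeta_{t+1}$, and use \eqref{equation:Q}:
\begin{align*}
\ln\frac{W_{t+1}}{W_t}
&\le-S_{t-1}^2\norm{\bdelta}^2-\ip{\bell_t}{\bbeta_t+\bdelta}-\norm{\bell_t}^2\norm{\bbeta_t+\bdelta}^2-\frac{\norm{\bell_t}^2}{S_t^2}\\
&=-z-\norm{\bell_t}^2\norm{\bbeta_t}^2-\left[S_t^2\norm{\bdelta}^2+\ip{\bell_t+2\norm{\bell_t}^2\bbeta_t}{\bdelta}+\frac{\norm{\bell_t}^2}{S_t^2}\right].
\end{align*}
The vector $\bell_t+2\norm{\bell_t}^2\bbeta_t$ has norm at most $2\norm{\bell_t}$, so the bracket is at least $(S_t\norm{\bdelta}-\norm{\bell_t}/S_t)^2\ge0$. Therefore
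\[
\ln(W_{t+1}/W_t)\le-z-z^2\le\ln(1-z).
\]
The last step holds because $\ln(1-z)+z+z^2$ vanishes at $0$ and has derivative $z(1-2z)/(1-z)$. Exponentiate and use $W_tz=\ip{\bell_t}{\bx_t}$.
\end{proof}

\section{Distance to a Factored Comparator}
\label{section:distance}

For $w\ge0$ and $\bb\in\cB$, define
\begin{equation}
\label{equation:distance}
\Delta_t(w,\bb)=W_t-w+w\ln w-w\,h_t(\bb).
\end{equation}
The definition is suggested by the identity $e^y=\max_{w\ge0}(wy+w-w\ln w)$. This identity expresses $W_t$ as a maximum over pairs $(w,\bb)$, and $\Delta_t(w,\bb)$ is the amount by which a given pair falls short of the maximum. The next two lemmas hold on each sample path for all pairs at once, so the pair may be random.

\begin{lemma}[Lower bound on the distance]
\label{lemma:distance}
We have $\Delta_t(W_t,\bbeta_t)=0$. For all $w\ge0$ and $\bb\in\cB$,
\[
\Delta_t(w,\bb)\ge\bigl(\sqrt{W_t}-\sqrt w\bigr)^2+4w\norm{\bbeta_t-\bb}^2 .
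\]
\end{lemma}
\begin{proof}
The first claim and the case $w=0$ are immediate. For $w>0$, \eqref{equation:concavity} and $S_{t-1}^2\ge4$ give
\[
\Delta_t(w,\bb)\ge W_t-w-w\ln(W_t/w)+4w\norm{\bbeta_t-\bb}^2 .
\]
Now apply $\ln y\le2(\sqrt y-1)$ to $y=W_t/w$.
\end{proof}

\begin{lemma}[One-step inequality]
\label{lemma:one-step}
For all $w\ge0$ and $\bb\in\cB$,
\[
\Delta_{t+1}(w,\bb)\le\Delta_t(w,\bb)-\ip{\bell_t}{\bx_t-w\bb}+w\norm{\bell_t}^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{equation:update} and \eqref{equation:Q}, $h_t(\bb)-h_{t+1}(\bb)\le\ip{\bell_t}{\bb}+\norm{\bell_t}^2$. Multiply by $w$ and add the inequality of Lemma~\ref{lemma:potential}.
\end{proof}

We now take the minimizer as the comparator. Write $\bx^*=2D\bb^*$ with $\norm{\bb^*}=\frac12$, and let
\[
\Delta_t^*=\Delta_t(2D,\bb^*),\qquad r_t=\eta_t\ip{\grad F(\bx_t)}{\bx_t-\bx^*}.
\]
In all three theorems $r_t\ge0$, by coherence or by convexity. Lemma~\ref{lemma:distance} gives
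\begin{equation}
\label{equation:W}
\tfrac12W_t\le\bigl(\sqrt{W_t}-\sqrt{2D}\bigr)^2+2D\le\Delta_t^*+2D .
\end{equation}

\begin{lemma}[Distance to the minimizer]
\label{lemma:supermartingale}
Under the assumptions of any of the three theorems, $\Delta_t^*$ has a finite limit almost surely. Moreover,
\[
\Exp\left[\sum_{t=1}^\infty r_t\right]\le M\qquad\text{and}\qquad\Exp[W_t]\le2M\quad\text{for all $t\ge1$}.
\]
\end{lemma}
\begin{proof}
Consider the sum of three non-negative terms
\[
Y_t=\Delta_t^*+\sum_{i<t}r_i+2D\left(\gamma-\sum_{i<t}\norm{\bell_i}^2\right).
\]
It is $\cF_t$-measurable, and it is bounded for each fixed $t$ because $\norm{\bell_i}\le1$. By Lemma~\ref{lemma:one-step},
\[
Y_{t+1}-Y_t\le\eta_t\ip{\grad F(\bx_t)-\bg_t}{\bx_t-\bx^*},
\]
and the right-hand side has mean zero given $\cF_t$. Thus $Y_t$ is a non-negative supermartingale, and it has a finite limit almost surely. Its second and third terms are then bounded and monotone, so they converge. Hence $\Delta_t^*$ converges too.

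Since $W_1=1$ and $h_1(\bb^*)=-1$, we have $Y_1=1+2D(\ln(2D)+\gamma)$. By \eqref{equation:W} and \eqref{equation:M},
\[
\Exp\left[\tfrac12W_t+\sum_{i<t}r_i\right]\le\Exp[Y_t]+2D\le Y_1+2D\le M .
\]
Both bounds follow, the first by monotone convergence.
\end{proof}

\section{Proofs of the Main Results}
\label{section:proofs}

\subsection{Proof of Theorem~\ref{theorem:coherent}}

The minimizer has many factorizations $\bx^*=w\bb$. We show that $\Delta_t(w,\bb)$ converges for all of them, and that the limit is zero for one of them.

\begin{proof}[Proof of Theorem~\ref{theorem:coherent}]
Fix a sample path on which \eqref{equation:rates} holds, $\Delta_t^*$ converges and $\sum_tr_t<\infty$. By Lemma~\ref{lemma:supermartingale}, almost every path has these properties. On this path $S_t$ and $Q_t$ have finite limits, by \eqref{equation:rates} and \eqref{equation:Q}. Whenever $w\bb=\bx^*$, definition \eqref{equation:distance} reads
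\begin{equation}
\label{equation:factorizations}
\Delta_t(w,\bb)=\bigl[W_t-\ip{\btheta_{t-1}}{\bx^*}\bigr]+\bigl[w\ln w-w+wS_{t-1}^2\norm{\bb}^2+wQ_{t-1}\bigr].
\end{equation}
The first bracket does not depend on the factorization, and the second converges. Since $\Delta_t^*$ converges, so does $\Delta_t(w,\bb)$ for every factorization of $\bx^*$.

The sequence $W_t$ is bounded by \eqref{equation:W}. Maximizing $h_t$ over the boundary of $\cB$ gives
\[
\ln W_t\ge\tfrac12\norm{\btheta_{t-1}}-\tfrac14S_{t-1}^2-Q_{t-1}.
\]
So $\btheta_t$ is bounded, and $W_t$ is bounded away from zero.

Since $\sum_tr_t<\infty$ and $\sum_t\eta_t=\infty$, we have $\ip{\grad F(\bx_t)}{\bx_t-\bx^*}\to0$ along a subsequence. Pass to a further subsequence along which $(W_t,\bbeta_t)$ tends to some $(w,\bb)\in(0,\infty)\times\cB$. Continuity of $\grad F$ and coherence force $w\bb=\bx^*$. The coefficients of $h_t$ are bounded, so $h_t(\bb)-h_t(\bbeta_t)\to0$ along this subsequence. Therefore $h_t(\bb)\to\ln w$ and $\Delta_t(w,\bb)\to0$ along it.

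The whole sequence $\Delta_t(w,\bb)$ converges, so its limit is zero. Lemma~\ref{lemma:distance} now gives $W_t\to w$ and $\bbeta_t\to\bb$. Hence $\bx_t\to w\bb=\bx^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:average}}

For convex $F$, let $q_t=\Exp[F(\bx_t)]-F(\bx^*)\ge0$. Convexity gives $\eta_tq_t\le\Exp[r_t]$, so Lemma~\ref{lemma:supermartingale} implies
\begin{equation}
\label{equation:total}
\sum_{t=1}^T\eta_tq_t\le M .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theorem:average}]
By Jensen's inequality, the monotonicity of $\eta_t$, and \eqref{equation:total},
\[
\Exp[F(\overline{\bx}_T)]-F(\bx^*)\le\frac1T\sum_{t=1}^Tq_t\le\frac M{T\eta_T}=\frac{GM}{T^{1-\alpha}} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:last}}

Here the comparator is an earlier iterate $\bx_k$, with its own factorization $W_k\bbeta_k$.

\begin{proof}[Proof of Theorem~\ref{theorem:last}]
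Let $1\le k<T$. Sum Lemma~\ref{lemma:one-step} over $t=k,\dots,T$ with $(w,\bb)=(W_k,\bbeta_k)$. By Lemma~\ref{lemma:distance}, the distance starts at zero and stays non-negative. Hence
\begin{equation}
\label{equation:suffix}
\sum_{t=k}^T\ip{\bell_t}{\bx_t-\bx_k}\le W_k\sum_{t=k}^T\norm{\bell_t}^2\le W_k\,(T-k+1)\,k^{-2\alpha}.
\end{equation}
For $t\ge k$ the vector $\bx_t-\bx_k$ is $\cF_t$-measurable. So \eqref{equation:oracle} and convexity give
\[
\Exp[\ip{\bell_t}{\bx_t-\bx_k}]\ge\eta_t(q_t-q_k)\ge\eta_tq_t-\eta_kq_k .
\]
Define the suffix averages $m_j=\frac1{T-j+1}\sum_{t=j}^T\eta_tq_t$ for $1\le j\le T$. Take expectations in \eqref{equation:suffix}, divide by $T-k+1$, and use $\Exp[W_k]\le2M$. This gives
\[
(T-k)(m_{k+1}-m_k)=m_k-\eta_kq_k\le2Mk^{-2\alpha},
\]
where the equality follows from the definition of the averages. Divide by $T-k$ and sum over $k$. Since $m_1\le M/T$ by \eqref{equation:total},
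\[
\eta_Tq_T=m_T\le\frac MT+2M\sum_{k=1}^{T-1}\frac{k^{-2\alpha}}{T-k} .
\]
Finally,
\[
\sum_{k=1}^{T-1}\frac{k^{-2\alpha}}{T-k}
=\frac1T\sum_{k=1}^{T-1}k^{1-2\alpha}\left(\frac1k+\frac1{T-k}\right)
\le\frac2T\sum_{k=1}^{T-1}k^{-2\alpha}\le\frac{2\gamma}T .
\]
The first inequality is the rearrangement inequality: the numbers $1/(T-k)$ are a permutation of the numbers $1/k$, and both $1/k$ and $k^{1-2\alpha}$ decrease in $k$. Thus $\eta_Tq_T\le(1+4\gamma)M/T$, and multiplying by $GT^\alpha$ proves the theorem.
\end{proof}

\section{Discussion of Limitations and Future Work}
\label{section:discussion}

All three guarantees come from Lemma~\ref{lemma:one-step}, applied to a factorization of the minimizer or of a past iterate. We close with one extension and two limitations.

\paragraph{Several minimizers}
The definition of coherence in \citet{ZhouMBBG20} allows a set $X^*$ of minimizers. It asks that $\ip{\grad F(\bx)}{\bx-\bu}\ge0$ for all $\bx$ and all $\bu\in X^*$, and that for one choice $\bu=\bx^*$ equality forces $\bx\in X^*$. Our proof extends to this case. Lemma~\ref{lemma:supermartingale} and \eqref{equation:factorizations} show that $W_t-\ip{\btheta_{t-1}}{\bu}$ converges almost surely for each $\bu\in X^*$. This expression is affine in $\bu$, and finitely many points of $X^*$ span its affine hull. So, almost surely, it converges for all $\bu\in X^*$ at once. The rest of the proof of Theorem~\ref{theorem:coherent} then gives $\bx_t\to w\bb$ for a possibly random point $w\bb\in X^*$.

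\paragraph{Adaptive learning rates}
Theorem~\ref{theorem:coherent} allows random learning rates, but the proof of Theorem~\ref{theorem:last} moves $\eta_t$ outside an expectation. It therefore does not answer the question of \citet{OrabonaP21} about the last iterate under data-dependent rates. We have also not revisited the supplementary bound for such rates in their appendix.

\paragraph{Bounded gradients}
As in the original analysis, a bound $G$ must be known in advance, because Lemma~\ref{lemma:potential} needs $\norm{\bell_t}\le1$. An extension to unbounded gradients would need a replacement for that lemma.

\begin{thebibliography}{99}

\bibitem[Bottou(1998)]{Bottou98}
L.~Bottou.
Online learning and stochastic approximations.
In \emph{On-line Learning in Neural Networks}. Cambridge University Press, 1998.

\bibitem[Cesa-Bianchi et~al.(2007)]{CesaBianchiMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
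Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem[Cutkosky and Orabona(2018)]{CutkoskyO18}
A.~Cutkosky and F.~Orabona.
Black-box reductions for parameter-free online learning in Banach spaces.
In \emph{COLT}, 2018. arXiv:1802.06293.

\bibitem[Cutkosky and Sarl\'os(2019)]{CutkoskyS19}
A.~Cutkosky and T.~Sarl\'os.
Matrix-free preconditioning in online learning.
In \emph{ICML}, 2019. arXiv:1905.12721.

\bibitem[Grand-Cl\'ement et~al.(2026)]{GrandClementKO26}
J.~Grand-Cl\'ement, J.~Kwon, and F.~Orabona.
Conic-lifting for learning-rate-free convex optimization.
arXiv:2610.39531, 2026.

\bibitem[Koolen and van Erven(2015)]{KoolenVE15}
W.~M. Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015. arXiv:1502.08009.

\bibitem[Lin et~al.(2016)]{LinRZ16}
J.~Lin, L.~Rosasco, and D.-X. Zhou.
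Iterative regularization for learning with convex loss functions.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Orabona(2019)]{Orabona19}
F.~Orabona.
A modern introduction to online learning.
arXiv:1912.13213, 2019.

\bibitem[Orabona(2020)]{Orabona20}
F.~Orabona.
Last iterate of SGD converges (even in unbounded domains).
Blog post, \url{https://parameterfree.com}, August 2020.

\bibitem[Orabona and P\'al(2016)]{OrabonaP16}
F.~Orabona and D.~P\'al.
Coin betting and parameter-free online learning.
In \emph{NIPS}, 2016. arXiv:1602.04128.

\bibitem[Orabona and P\'al(2021)]{OrabonaP21}
F.~Orabona and D.~P\'al.
Parameter-free stochastic optimization of variationally coherent functions.
arXiv:2102.00236, 2021.

\bibitem[Robbins and Siegmund(1971)]{RobbinsS71}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

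\bibitem[Shamir and Zhang(2013)]{ShamirZ13}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \emph{ICML}, 2013.

\bibitem[Zhang(2004)]{Zhang04}
T.~Zhang.
Solving large scale linear prediction problems using stochastic gradient descent algorithms.
In \emph{ICML}, 2004.

\bibitem[Zhou et~al.(2017)]{ZhouMBBG17}
Z.~Zhou, P.~Mertikopoulos, N.~Bambos, S.~Boyd, and P.~W. Glynn.
Stochastic mirror descent in variationally coherent optimization problems.
In \emph{NIPS}, 2017.

\bibitem[Zhou et~al.(2020)]{ZhouMBBG20}
Z.~Zhou, P.~Mertikopoulos, N.~Bambos, S.~Boyd, and P.~W. Glynn.
On the convergence of mirror descent beyond stochastic convex programming.
\emph{SIAM Journal on Optimization}, 30(1):687--716, 2020. arXiv:1706.05681.

\end{thebibliography}

\end{document}
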